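# Exchangeably Weighted Bootstraps of Canonical Markov *U*-Processes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the limit theorem of Soukarieh and Bouzebda for exchangeably weighted bootstraps of *U*-processes of an atomic, positive Harris recurrent Markov chain. The kernels are canonical and form a permissible class with a square-integrable envelope and a finite uniform entropy integral. Weighting the regeneration blocks requires square-integrable block sums of the envelope. Weighting the observations requires a near-diagonal moment condition, which is automatic in order one. The proof rests on one maximal inequality for fixed data, so the chain enters only through a law of large numbers. The convergence is almost sure, and the weights need only a limiting empirical variance $c^2>0$ and a negligible maximum. The printed statement needs two corrections, which we justify: in order $m$ the constant in the limit is $c^m$, and the moment conditions must be placed on the envelope and cover every way in which indices can share a block.

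## 1. Introduction

For observations $X_1,\dots,X_n$ and a kernel $h$ of $m$ variables, the *U*-statistic of Hoeffding [1] is

$$U_n h=\frac{(n-m)!}{n!}\sum_{\mathbf i\in I_n^m}h(X_{i_1},\dots,X_{i_m}),$$

where $I_n^m$ is the set of $m$-tuples of distinct indices in $\{1,\dots,n\}$. Letting $h$ range over a class gives a *U*-process [2,3]. For canonical kernels and independent data, its limit is a Gaussian chaos. The law of this limit is rarely explicit, which motivates resampling.

The bootstraps of Efron [4] and Rubin [5] are instances of the exchangeably weighted bootstrap [6,7]. For independent data, Hušková and Janssen [8] treated one degenerate kernel of order two, and Arcones and Giné [9] treated Efron's bootstrap over VC classes. Han [10] obtained the theorem for exchangeable weights under a uniform entropy condition. For Markov chains, one resamples the blocks between visits to an atom [11–13]. Soukarieh and Bouzebda [14, Theorem 3] combined these two lines of work.

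The proofs in [10,14] establish tightness by averaging over the data. In [10] this uses decoupling, a multiplier inequality, an $L_{2m,1}$ bound on the weights and a uniform law of large numbers for decoupled *U*-statistics. In [14] the random number of blocks must first be replaced by a deterministic one. That step uses auxiliary bootstrap samples, the Montgomery-Smith inequality and bracketing, and takes up much of the proof.

We keep the data fixed and draw all the randomness from the weights. The main step is a maximal inequality valid for arbitrary points $x_1,\dots,x_n$ (Proposition 1). Its right-hand side involves the data only through two ordinary *U*-statistics. The bootstrap theorem follows for every sequence that obeys the strong law for *U*-statistics (Theorem 1). Since this convergence is almost sure, a random number of blocks may simply be substituted into it (Theorem 2). None of the tools in the previous paragraph is needed, and no result of [10] or [14] is used. Remark 1 sets out exactly how Theorem 2 compares with the printed statement, including the two corrections.

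Several ingredients are borrowed.

- The finite-dimensional argument, through product kernels and Newton's identities, follows [8,10].
- Random splitting of the indices is a familiar device in decoupling [3].
- Creating signs by exchanging pairs goes back to Dümbgen [15]. Kim, Balakrishnan and Wasserman [16] used it for permuted *U*-statistics of order two; see [17] for a different coupling.
- We use Madow's systematic sampling [18] to produce an average over disjoint tuples, in the manner of Hoeffding [19].
- Linear permutation processes with fixed data are studied in [20,21].
- Entropy bounds for block sums appear in [22], and limit laws for Markovian *U*-statistics in [23,24].

What we add is the combination of these devices in Proposition 1, and its use to remove the difficulty caused by the random number of blocks.

Section 2 fixes the notation and Section 3 states the preliminary results. The limit theorems are in Section 4, followed by examples in Section 5 and conclusions in Section 6. Section 7 contains the proofs, and Appendix A states the classical results that they use.

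## 2. Notation and Definitions

### 2.1. Markov Chain

Let $(X_i)_{i\ge1}$ be a positive Harris recurrent chain on $(E,\mathscr E)$, with an accessible atom $A$, invariant law $\mu$ and an arbitrary initial law. Let $\mathscr T_0<\mathscr T_1<\cdots$ be the times of its visits to $A$, and put

$$\mathbf B_0=(X_1,\dots,X_{\mathscr T_0}),\qquad \mathbf B_j=(X_{\mathscr T_{j-1}+1},\dots,X_{\mathscr T_j}),\quad j\ge1 .$$

The blocks $\mathbf B_1,\mathbf B_2,\dots$ are i.i.d. and independent of $\mathbf B_0$. Their law on $\mathbb T=\bigcup_kE^k$ is denoted by $P_A$, and their mean length $\alpha$ is finite [25]. The number $l_n$ of these blocks completed by time $n$ satisfies $l_n/n\to1/\alpha$ a.s.

For a function $g$ on $E^k$, define

$$\omega_g(b_1,\dots,b_k)=\sum_{x_1\in b_1}\cdots\sum_{x_k\in b_k}g(x_1,\dots,x_k),$$

where entries are counted with multiplicity. Kac's formula [25, Chapter 10] and Fubini's theorem give, for $g$ nonnegative or integrable,

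$$P_A^k\,\omega_g=\alpha^k\mu^kg. \tag{1}$$

### 2.2. Exchangeable Weights

The array $(\xi_{ni})_{i\le n}$ is independent of the data, and $\mathbb E_\xi$ denotes expectation over it alone. We assume:

**(A1)** $(\xi_{n1},\dots,\xi_{nn})$ is exchangeable and $\sum_i\xi_{ni}=n$.

**(A2)** $n^{-1}\max_i(\xi_{ni}-1)^2\to0$ in probability.

**(A3)** $c_n^2:=n^{-1}\sum_i(\xi_{ni}-1)^2\to c^2$ in probability, where $c>0$.

### 2.3. The *U*-Process Framework

Let $(S,\mathscr S,P)$ be a probability space. For a function $g$ of any number of variables, $U_ng$ is its average over tuples of distinct indices, computed from the points under discussion. A symmetric kernel $h\in L_2(P^m)$ is *canonical* if $\int h(x,x_2,\dots,x_m)P(dx)=0$ for almost all $(x_2,\dots,x_m)$. We write $\|h\|_Q=(Qh^2)^{1/2}$ and $\|V\|_{\mathscr H}=\sup_{h\in\mathscr H}|V(h)|$.

Let $\mathscr H$ be a class of functions on $S^m$ with a real-valued envelope $H$. Set

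$$\lambda(\varepsilon)=\Big(1+\sup_Q\log N\big(\varepsilon\|H\|_Q,\mathscr H,L_2(Q)\big)\Big)^{m/2},\qquad J(\eta)=\int_0^\eta\lambda(\varepsilon)\,d\varepsilon .$$

Here $Q$ ranges over the finitely supported probability measures, and $N$ counts closed balls with centers in $\mathscr H$. Allowing arbitrary centers would not affect the finiteness of $J(1)$.

For a process $W_n^*$ indexed by $\mathscr F$, we write $W_n^*\rightsquigarrow K$ *a.s.* if

$$d_{\rm BL}(W_n^*,K)=\sup_\psi\big|\mathbb E_\xi\psi(W_n^*)-\mathbb E\psi(K)\big|$$

is bounded by measurable functions of the data that tend to zero almost surely. The supremum is over the 1-Lipschitz maps $\psi:\ell^\infty(\mathscr F)\to[-1,1]$. This implies the convergence in outer probability asserted in [10,14].

### 2.4. Gaussian Chaos Process

Let $\mathfrak R_m$ be the polynomial in Newton's identity

$$\sum_{i_1<\dots<i_m}t_{i_1}\cdots t_{i_m}=\mathfrak R_m\Big(\sum t_i,\sum t_i^2,\dots,\sum t_i^m\Big).$$

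Let $\mathbb G_P$ be the isonormal process on $L_2(P)$. For bounded $\phi$ with $P\phi=0$, put

$$\mathbb K_P(\phi^{\otimes m})=\sqrt{m!}\;\mathfrak R_m\big(\mathbb G_P(\phi),P\phi^2,0,\dots,0\big).$$

By polarization, these product kernels span a dense subspace of the canonical kernels. The map $\mathbb K_P$ extends to a linear $L_2$-isometry on all canonical kernels [3, Section 4.2].

### 2.5. Technical Assumptions

The condition on a triple $(\mathscr F,F,P)$ is that of [14, Theorem 3].

**(F)** $\mathscr F$ is a permissible class [26, Appendix C] of symmetric $P$-canonical kernels of order $m$. It has a real-valued measurable envelope $F\in L_2(P^m)$, and $J(1)<\infty$.

For a sequence $(Y_i)$ in $S$, we use the following law of large numbers.

**(L)** $U_ng\to P^kg$ a.s. for every $k$ and every bounded measurable $g$ on $S^k$, and $U_nF^2\to P^mF^2$ a.s.

For the chain we use one of two moment conditions.

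**(B)** (Block sums) $\ \mathbb E\,\omega_F(\mathbf B_1,\dots,\mathbf B_m)^2<\infty$.

**(D)** (Near-diagonal terms) $\ \mathbb E\Big[\sum_{\mathbf i\in I^m_{\mathscr T_{m-1}}}F(X_{i_1},\dots,X_{i_m})^2\,\Big|\,\mathbf B_0\Big]<\infty$ a.s.

Condition (D) always holds when $m=1$.

## 3. Preliminary Results

The following inequality assumes nothing about the points $x_i$. Throughout, $C_m$ denotes a constant depending only on $m$.

**Proposition 1.** *Let $r\ge1$ and $n\ge rm$ be integers, and fix $x_1,\dots,x_n\in S$. Let $w$ be an exchangeable random vector with*

$$\sum_{i=1}^n w_i=0,\qquad\sum_{i=1}^n w_i^2\le1,\qquad\max_iw_i^2\le1/r,$$

*and put $V(h)=\sum_{\mathbf i\in I_n^m}w_{i_1}\cdots w_{i_m}h(x_{i_1},\dots,x_{i_m})$. For a class $\mathscr H$ with envelope $H$ and $J(1)<\infty$, define a kernel of order $rm$ by*

$$\Gamma(z_1,\dots,z_r)=\sup_{h\in\mathscr H}\frac1r\sum_{a=1}^rh(z_a)^2,\qquad z_a\in S^m .$$

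*Then, for every $\eta>0$,*

$$\mathbb E\|V\|_{\mathscr H}\le C_m\Big\{J(\eta)\,(U_nH^2)^{1/2}+\lambda(\eta)\,(U_n\Gamma)^{1/2}\Big\}. \tag{2}$$

Taking $r=1$ and a single kernel gives

$$\mathbb E|V(h)|\le C_m(U_nh^2)^{1/2}. \tag{3}$$

Two lemmas connect this inequality with the chain.

**Lemma 1.** *If $(\mathscr F,F,\mu)$ satisfies (F) and (B) holds, then $(\{\omega_h:h\in\mathscr F\},\omega_F,P_A)$ satisfies (F).*

**Lemma 2.** *Let $F\in L_2(\mu^m)$. If $F$ is bounded or (D) holds, then $(X_i)$ satisfies (L) with $P=\mu$.*

All three results are proved in Section 7.

## 4. Weighted Bootstrap Weak Convergence

For a sequence $(Y_i)$ in $S$, define

$$W_n^*(h)=\binom nm^{-1/2}\sum_{1\le i_1<\dots<i_m\le n}\ \prod_{k=1}^m(\xi_{ni_k}-1)\;h(Y_{i_1},\dots,Y_{i_m}).$$

**Theorem 1.** *Assume (A1)–(A3), (F) and (L). Then $\mathbb K_P$ has a version on $\mathscr F$ with bounded, uniformly $L_2(P^m)$-continuous paths, and $W_n^*\rightsquigarrow c^m\mathbb K_P$ a.s.*

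Two bootstrap processes are defined for the chain in [14, (17) and (18)]. The first weights the observations. It is $W_n^*$ with $Y_i=X_i$, and we denote it by $Z_n^*$. The second weights the blocks:

$$T_n^*(h)=\binom{l_n}m^{-1/2}\sum_{1\le j_1<\dots<j_m\le l_n}\ \prod_{k=1}^m(\xi_{l_nj_k}-1)\;\omega_h(\mathbf B_{j_1},\dots,\mathbf B_{j_m}),$$

with $T_n^*=0$ if $l_n<m$. Theorem 3 of [14] is stated for the first process, while its proof works with the second. We treat both.

**Theorem 2.** *Let the chain be as in Section 2.1. Assume (A1)–(A3), and let $(\mathscr F,F,\mu)$ satisfy (F).*

*(a) If (B) holds, then $T_n^*\rightsquigarrow\{c^m\,\mathbb K_{P_A}(\omega_h):h\in\mathscr F\}$ a.s.*

*(b) If $F$ is bounded or (D) holds, then $Z_n^*\rightsquigarrow\{c^m\,\mathbb K_\mu(h):h\in\mathscr F\}$ a.s.*

**Remark 1** (Comparison with [14, Theorem 3]). We sum over increasing tuples, as in [10]; summing over $I_n^m$ multiplies both sides by $m!$. We do not use the nonnegativity or symmetry of the weights, their $L_{2m,1}$ bound, or conditions (A4) and (C.1) of [14].

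Condition (C.5) of [14] requires a nonzero first Hoeffding projection. For canonical kernels this is possible only when $m=1$, and in that case Theorem 2(b) contains the printed statement. We drop (C.5) in order to cover every $m$. Two corrections are then needed.

1. *The constant.* The limit is printed as $c\,\mathbb K_P$, both in [14] and in the arXiv version of [10]. When $m\ge2$ and $c\ne1$, the variables $c\,\mathbb K_P(h)$ and $c^m\mathbb K_P(h)$ have different variances unless $h=0$ a.e. The printed constant is therefore incorrect in that case.

2. *The moment conditions.* Conditions (C.2)–(C.4) of [14] are written for an unspecified kernel $h$, and we impose them on the envelope. Then (B) is the first part of (C.3) with exponent 2. For $m=2$ and a symmetric envelope, (D) follows from (C.2) and (C.3). For $m\ge3$, (D) also covers ways of sharing blocks that the printed list omits. Examples 2 and 3 show that the conclusions fail if the conditions are imposed only kernel by kernel, or if these further cases are left out.

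**Remark 2.** The two limits differ in general. For $m=1$, their variances are $c^2\,\mathbb E\,\omega_h(\mathbf B_1)^2$ and $c^2\mu h^2$. Only the block scheme reflects the serial dependence. Part (b) identifies the limit of $Z_n^*$, but it does not say that $Z_n^*$ estimates the law of the *U*-process of the chain.

### 4.1. Bootstrap Weights Examples

Conditions (A1)–(A3) hold for the usual schemes [7]. Multinomial weights give $c=1$. Bayesian weights $\xi_{ni}=n\zeta_i/\sum_j\zeta_j$, with $\zeta_i$ positive, i.i.d. and of finite nonzero variance, give $c^2=\operatorname{Var}\zeta_1/(\mathbb E\zeta_1)^2$. The delete-$d$ jackknife with $d/n\to\theta\in(0,1)$ gives $c^2=\theta/(1-\theta)$.

## 5. Applications and Counterexamples

**Example 1** (Independent data). An i.i.d. sequence satisfies (L) by Theorem A1. Theorem 1 therefore gives [10, Theorem 3.2], with the constant $c^m$, almost surely and without the $L_{2m,1}$ condition.

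**Example 2** (Condition (B) cannot be omitted). Let $m=1$, and start the chain at the atom $0$. From $0$, it stays put with probability $1/2$. It jumps to $(k,s,1)$ with probability $2^{-k-2}$, for each $k\ge1$ and $s=\pm1$. It then visits $(k,s,2),\dots,(k,s,k^3)$ and returns to $0$.

Let $h_k=s\,(2^k/k^5)^{1/2}$ on the states $(k,s,\cdot)$, and $h_k=0$ elsewhere. Each $h_k$ is bounded and centered, and the block length has all moments. The envelope $F=\sup_k|h_k|$ satisfies $\mu F^2=(2\alpha)^{-1}\sum k^{-2}<\infty$. Since the supports are disjoint, the covering numbers are at most $1+4\varepsilon^{-2}$. Thus (F) holds.

However, Theorem 2(a) for the single kernel $h_k$ gives the limit $N(0,c^2k/2)$. No process with bounded paths has these marginals.

**Example 3** (Condition (D) cannot be omitted). Let $m=3$. The chain starts at a transient state $a$ and moves to the atom $0$. From $0$, it stays put with probability $1/2$. Otherwise it visits $(U,1)$ and $(U,2)$, with a fresh uniform $U\in(0,1)$, and returns to $0$.

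Let $h=e^{1/u}$ at the permutations of $(a,(u,1),(u,2))$, and $h=0$ elsewhere. Then $h=0$ $\mu^3$-a.e., and all the sums in (C.2)–(C.4) of [14] vanish a.s. For even $n$, let the weights be a random arrangement of $n/2$ zeros and $n/2$ twos. Then

$$Z_n^*(h)=\binom n3^{-1/2}\sum_{j\le N_n}\pm\, e^{1/U_j},\qquad N_n/n\to1/4,$$

where $N_n$ is independent of $(U_j)$. The gap between the two largest values of $1/U_j$, divided by $n$, converges in law to a positive variable. Hence the largest term dominates and $|Z_n^*(h)|\to\infty$ in probability, although $\mathbb K_\mu(h)=0$.

For $m=2$, delete $a$ from the construction and take the class $\{h\wedge k:k\ge1\}$. Its members are bounded. It is totally ordered, so its covering numbers are at most $1+\varepsilon^{-2}$. Yet the supremum of $|Z_n^*|$ over this class diverges in the same way.

## 6. Conclusions

Under (A1)–(A3) and (F), the exchangeably weighted bootstrap converges along any sequence satisfying the law of large numbers (L). For an atomic chain this covers block weights under (B) and observation weights under (D). We have not treated chains without an atom, where the blocks must be estimated.

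## 7. Mathematical Development

**Proof of Proposition 1.**

*Step 1: Splitting into rows.* Let $q=\lfloor n/m\rfloor\ge r$. Consider an array with rows $k=1,\dots,m$ and columns $j$ taken modulo $q$. Let $\rho$ be a uniform random injection of its cells into $\{1,\dots,n\}$, independent of $w$. Put

$$u_{kj}=w_{\rho(k,j)},\qquad y_{kj}=x_{\rho(k,j)} .$$

By exchangeability, $u$ is independent of $\rho$, and its law is invariant under permutations of the cells. For any array $e$, set

$$M_h(e)=\sum_{j_1,\dots,j_m}e_{1j_1}\cdots e_{mj_m}\,h(y_{1j_1},\dots,y_{mj_m}).$$

Each tuple $(\rho(1,j_1),\dots,\rho(m,j_m))$ is uniform on $I_n^m$, so $\mathbb E[M_h(u)\mid w]=q^mV(h)/|I_n^m|$. Since $q\ge n/(2m)$, Jensen's inequality gives

$$\mathbb E\|V\|_{\mathscr H}\le(2m)^m\,\mathbb E\sup_h|M_h(u)| . \tag{4}$$

*Step 2: Creating signs.* Let $t_1,\dots,t_m$ be independent and uniform modulo $q$, and independent of $(w,\rho)$. Put

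$$s_k=\sum_ju_{kj},\qquad d_{kj}=u_{kj}-u_{k,t_k-j}.$$

The mean of $s_k/q+d_{kj}$ over $t_k$ is $u_{kj}$. Since $M_h$ is linear in each row, $M_h(u)=\mathbb E_tM_h\big((s_k/q+d_{kj})_{k,j}\big)$.

Given $t$, attach an independent Rademacher sign $\epsilon_{kj}=\epsilon_{k,t_k-j}$ to each pair $\{j,t_k-j\}$ in each row $k$. Exchange the two entries of $u$ in every pair whose sign is $-1$. This preserves the law of $u$, fixes $s_k$, and turns $d_{kj}$ into $\epsilon_{kj}d_{kj}$. Hence

$$\mathbb E\sup_h|M_h(u)|\le\mathbb E\|R\|_{\mathscr H},\qquad R(h)=M_h\big((s_k/q+\epsilon_{kj}d_{kj})_{k,j}\big). \tag{5}$$

*Step 3: Chaining.* Fix $(u,t,\rho)$. Note that $d_{k,t_k-j}=-d_{kj}$. For real numbers $a_j$, we therefore have

$$\mathbb E_\epsilon\Big(\sum_j\big(\tfrac{s_k}q+\epsilon_{kj}d_{kj}\big)a_j\Big)^2=\frac{s_k^2}{q^2}\Big(\sum_ja_j\Big)^2+\sum_{\{j,t_k-j\}}d_{kj}^2(a_j-a_{t_k-j})^2\le\sum_jv_{kj}a_j^2,$$

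where $v_{kj}=s_k^2/q+2d_{kj}^2$. Put $L_k=s_k^2+8$. The assumptions on $w$ give $\sum_jv_{kj}\le L_k$ and $v_{kj}\le L_k/r$. Since $q\ge r$, there is a probability vector $p_k$, depending only on $(u,t)$, with

$$v_{kj}/L_k\le p_{kj}\le1/r .$$

Applying the second-moment bound to one row after another yields

$$\mathbb E_\epsilon R(h)^2\le L\,\|h\|_Q^2,\qquad L=\prod_kL_k,\qquad Q=\sum_{j_1,\dots,j_m}p_{1j_1}\cdots p_{mj_m}\,\delta_{(y_{1j_1},\dots,y_{mj_m})}. \tag{6}$$

Now $R(h)$ is a polynomial of degree at most $m$ in the signs. For any $N$ kernels $f_i$, Theorem A2 with exponent $2+\log N$ gives

$$\mathbb E_\epsilon\max_{i\le N}|R(f_i)|\le 3\,(1+\log N)^{m/2}\sqrt L\,\max_i\|f_i\|_Q .$$

For $i\ge0$, take a minimal $L_2(Q)$-net in $\mathscr H$ of radius $2^{-i}\eta\|H\|_Q$, and let $h_i$ be a point of it nearest to $h$. By (6) and the finiteness of the set of sign vectors,

$$R(h)=R(h_0)+\sum_{i\ge1}R(h_i-h_{i-1}).$$

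Apply the maximal bound at each level, and use $\sum_{i\ge1}2^{-i}\eta\,\lambda(2^{-i}\eta)\le2J(\eta)$. We obtain

$$\mathbb E_\epsilon\|R\|_{\mathscr H}\le C_m\sqrt L\,\Big\{J(\eta)\|H\|_Q+\lambda(\eta)\sup_h\|h\|_Q\Big\}. \tag{7}$$

*Step 4: Averaging over $\rho$.* Fix $(u,t)$. Then $L$ and the $p_k$ are fixed, while $\rho$ is still uniform. In particular, $\mathbb E_\rho QH^2=U_nH^2$.

To treat the supremum, for each $k$ cut the circle $\mathbb R/\mathbb Z$ into half-open arcs of lengths $p_{kj}$. Let $\theta_1,\dots,\theta_m$ be independent uniform points of the circle. For $a=1,\dots,r$, let $j_k(a)$ label the arc containing $\theta_k+a/r$.

Each $j_k(a)$ has law $p_k$. Hence, given $\rho$, each $z_a=(y_{1j_1(a)},\dots,y_{mj_m(a)})$ has law $Q$, and

$$\sup_hQh^2=\sup_h\mathbb E_\theta\frac1r\sum_ah(z_a)^2\le\mathbb E_\theta\,\Gamma(z_1,\dots,z_r).$$

No arc is longer than $1/r$, so $j_k(1),\dots,j_k(r)$ are distinct. Thus $z_1,\dots,z_r$ occupy $rm$ distinct cells, and $\mathbb E_\rho\Gamma(z_1,\dots,z_r)=U_n\Gamma$ for every $\theta$. Therefore

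$$\mathbb E_\rho\sup_hQh^2\le U_n\Gamma . \tag{8}$$

By (4), (5), (7), (8) and Jensen's inequality, it remains to show that $\mathbb E\sqrt L\le C_m$. By Hölder's inequality, it suffices to bound $\mathbb E|s_1|^m$.

If $m=1$, then $s_1=0$. Let $m\ge2$. Given $w$ and the first row of $\rho$, the mean of $s_2$ is $-qs_1/(n-q)$, because $\sum w_i=0$. Hence $\mathbb E|s_1|^m\le\mathbb E|s_1-s_2|^m$. Exchanging $u_{1j}$ and $u_{2j}$ at random shows that $s_1-s_2$ has the law of $\sum_j\epsilon_j(u_{1j}-u_{2j})$, with independent signs $\epsilon_j$. The squares of these coefficients sum to at most 2, so Theorem A2 gives $\mathbb E|s_1|^m\le(2m)^{m/2}$. □

**Proof of Theorem 1.** We first extend (L). By truncation, $\liminf U_ng\ge P^kg$ a.s. for every measurable $g\ge0$. Applying this to $g$ and $G-g$ gives

$$0\le g\le G,\quad U_nG\to P^kG<\infty\ \text{ a.s.}\quad\Longrightarrow\quad U_ng\to P^kg\ \text{ a.s.} \tag{9}$$

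Put $w_i=(\xi_{ni}-1)/(c_n\sqrt n)$, with $w=0$ if $c_n=0$. Then $\sum w_i=0$ and $\sum w_i^2\le1$. Moreover, $\sum w_i^2\to1$ and $\max|w_i|\to0$ in probability. Let $V_n$ be the process of Proposition 1 at the points $Y_1,\dots,Y_n$. By the symmetry of the kernels,

$$W_n^*=\gamma_nV_n,\qquad\gamma_n=\binom nm^{-1/2}\frac{n^{m/2}c_n^m}{m!}\to\frac{c^m}{\sqrt{m!}}\quad\text{in probability}.$$

*Step 1: Finite-dimensional convergence.* Fix finitely many kernels $h\in\mathscr F$. Approximate each in $L_2(P^m)$ by a sequence of linear combinations $h'$ of kernels $\phi^{\otimes m}$, with $\phi$ bounded and centered. By (L) and (9), almost surely $U_ng$ converges to its mean for all the countably many functions $g=\phi$, $\phi\phi'$ and $(h-h')^2$ that arise. Fix such a realization of the data.

Write $\pi_k(\phi)=\sum_iw_i^k\phi(Y_i)^k$, so that $V_n(\phi^{\otimes m})=m!\,\mathfrak R_m(\pi_1(\phi),\dots,\pi_m(\phi))$. The power sums behave as follows.

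- By Theorem A3 and the Cramér–Wold device, the $\pi_1(\phi)$ converge jointly in law to the $\mathbb G_P(\phi)$.
- Given the unordered weights, $\pi_2(\phi)$ has mean $(\sum w_i^2)\,U_n\phi^2$. By the variance formula for a permuted sum, its variance is at most $2\|\phi\|_\infty^4\max w_i^2$. Hence $\pi_2(\phi)\to P\phi^2$ in probability.
- For $k\ge3$, we have $|\pi_k(\phi)|\le\|\phi\|_\infty^k\max|w_i|^{k-2}\to0$ in probability.

Thus the $V_n(h')$ converge jointly in law to the $\sqrt{m!}\,\mathbb K_P(h')$. By (3),

$$\limsup_n\mathbb E_\xi|V_n(h-h')|\le C_m\|h-h'\|_{P^m}.$$

Since $\mathbb K_P$ is an isometry, letting $h'\to h$ shows that the $W_n^*(h)$ converge jointly in law to the $c^m\mathbb K_P(h)$.

*Step 2: Equicontinuity.* Let $\mathscr F_\delta=\{f-g:f,g\in\mathscr F,\ \|f-g\|_{P^m}\le\delta\}$, with envelope $2F$. Taking differences of nets shows that its entropy function at $\varepsilon$ is at most $2^{m/2}\lambda(\varepsilon/2)$. Here and below, $\lambda$ and $J$ refer to $\mathscr F$.

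The class $\{(f-g)^2:f,g\in\mathscr F\}$ is permissible and has the integrable envelope $4F^2$. It satisfies the entropy hypothesis of Theorem A4, because

$$Q\big|(f-g)^2-(f'-g')^2\big|\le4\|F\|_Q\big(\|f-f'\|_Q+\|g-g'\|_Q\big).$$

Hence there are measurable functions $D_r$ on $S^{rm}$ with $P^{rm}D_r\to0$ as $r\to\infty$ and

$$\sup_{f,g\in\mathscr F}\Big|\frac1r\sum_a(f-g)^2(z_a)-P^m(f-g)^2\Big|\le D_r(z_1,\dots,z_r)\le4P^mF^2+\frac4r\sum_aF(z_a)^2 .$$

By (9), $U_nD_r\to P^{rm}D_r$ a.s. for each fixed $r$. The kernel $\Gamma$ associated with $\mathscr F_\delta$ is at most $\delta^2+D_r$.

Apply Proposition 1, at scale $2\eta$, to the exchangeable vector $w\,\mathbb 1\{\max w_i^2\le1/r\}$. With $C$ depending only on $m$ and $c$, we get

$$\mathbb E_\xi\big(2\wedge\|W_n^*\|_{\mathscr F_\delta}\big)\le2\,\mathbb P\big(\max w_i^2>1/r\ \text{ or }\ \gamma_n>2c^m\big)+C\Big\{J(\eta)(U_nF^2)^{1/2}+\lambda(\eta)(\delta^2+U_nD_r)^{1/2}\Big\}. \tag{10}$$

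The right-hand side is measurable in the data. Letting $n\to\infty$ and then $r\to\infty$ gives, almost surely,

$$\limsup_n\mathbb E_\xi\big(2\wedge\|W_n^*\|_{\mathscr F_\delta}\big)\le\beta(\delta):=C\inf_{\eta\in\mathbb Q_{>0}}\big\{J(\eta)\|F\|_{P^m}+\lambda(\eta)\delta\big\}. \tag{11}$$

Since $J(\eta)\to0$ as $\eta\to0$, we have $\beta(\delta)\to0$ as $\delta\to0$.

*Step 3: Conclusion.* The class $\mathscr F$ is totally bounded in $L_2(P^m)$. Indeed, a finite set whose mutual distances exceed $\varepsilon$ keeps this property under some empirical measure $Q$ with $\|F\|_Q\le\|F\|_{P^m}+1$. The entropy condition then bounds its size. Choose increasing finite $1/k$-nets $\mathscr N_k\subset\mathscr F$.

By Step 1, the bound (11) passes to $c^m\mathbb K_P$ restricted to each $\mathscr N_k$. By monotone convergence it passes to their union. So $\mathbb K_P$ is a.s. uniformly continuous on this union, and its continuous extension is the required version.

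Replacing each kernel by a nearest point of $\mathscr N_k$ gives

$$d_{\rm BL}(W_n^*,c^m\mathbb K_P)\le\mathbb E_\xi\big(2\wedge\|W_n^*\|_{\mathscr F_{1/k}}\big)+d_{\rm BL}\big(W_n^*|_{\mathscr N_k},c^m\mathbb K_P|_{\mathscr N_k}\big)+\mathbb E\big(2\wedge c^m\|\mathbb K_P\|_{\mathscr F_{1/k}}\big).$$

The middle term is measurable, being finite-dimensional, and it tends to zero a.s. by Step 1. The last term tends to zero as $k\to\infty$. Bound the first term by (10), and take the infimum over $k$, $r\le n/m$ and rational $\eta>0$. This gives a measurable majorant that tends to zero a.s. □

**Proof of Lemma 1.** Symmetry and permissibility are inherited, and $\omega_F$ is a square-integrable envelope by (B). By (1), for almost all $(b_2,\dots,b_m)$,

$$\int\omega_h(b,b_2,\dots,b_m)\,P_A(db)=\alpha\sum_{x_2\in b_2}\cdots\sum_{x_m\in b_m}\int h(x,x_2,\dots,x_m)\,\mu(dx)=0 .$$

Hence $\omega_h$ is canonical.

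For the entropy, let $Q$ be finitely supported on $\mathbb T^m$ with $Q\omega_F^2>0$. Define a finitely supported measure $Q'$ on $\{F>0\}$ by $Q'g=Q(\omega_F\,\omega_{g/F})$, where $g/F$ is set to zero on $\{F=0\}$. Then $Q'F^2=Q\omega_F^2$.

If $f$ is a difference of two members of $\mathscr F$, the Cauchy–Schwarz inequality gives $\omega_f^2\le\omega_F\,\omega_{f^2/F}$. Thus $Q\omega_f^2\le Q'f^2$, and

$$N\big(\varepsilon\|\omega_F\|_Q,\{\omega_h\},L_2(Q)\big)\le N\big(\varepsilon\|F\|_{Q'},\mathscr F,L_2(Q')\big).$$

The right-hand side is unchanged when $Q'$ is normalized to a probability measure. □

**Proof of Lemma 2.** Let $g\ge0$ be $\mu^k$-integrable. By Theorem A1 and (1), the tuples whose entries lie in $k$ different blocks among $\mathbf B_1,\dots,\mathbf B_l$ contribute

$$\sum_{\mathbf j\in I_l^k}\omega_g(\mathbf B_{j_1},\dots,\mathbf B_{j_k})=\big(\mu^kg+o(1)\big)(\alpha l)^k\quad\text{a.s.} \tag{12}$$

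Taking $l=l_n$ gives $\liminf U_ng\ge\mu^kg$. For bounded $g$, apply this to $\|g\|_\infty\pm g$ to obtain convergence.

It remains to bound $U_nF^2$ from above under (D). The sample is contained in $\mathbf B_0,\dots,\mathbf B_{l_n+1}$. By (12), the tuples lying in $m$ different blocks other than $\mathbf B_0$ contribute at most $(\mu^mF^2+o(1))n^m$.

Every other tuple lies in the union of $\mathbf B_0$ and $m-1$ further blocks. Such tuples contribute at most

$$\sum_{\mathbf j\in I_{l_n+1}^{m-1}}\Xi(\mathbf B_0,\mathbf B_{j_1},\dots,\mathbf B_{j_{m-1}}),$$

where $\Xi$ sums $F^2$ over all $m$-tuples of distinct positions in the listed blocks. Condition (D) says that $\Xi$ is integrable given $\mathbf B_0$. By Theorem A1, applied conditionally on $\mathbf B_0$, this sum is $O(n^{m-1})$ a.s. □

**Proof of Theorem 2.** Part (b) is Theorem 1 combined with Lemma 2.

For part (a), the blocks are i.i.d., so they satisfy (L) by Theorem A1. By Lemma 1, Theorem 1 applies to the blocks and the kernels $\omega_h$. It gives measurable variables $\Delta_l\to0$ a.s. that bound $d_{\rm BL}$ for the process built from $\mathbf B_1,\dots,\mathbf B_l$.

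The weights are independent of the chain. Given the chain, $T_n^*$ is therefore this process at $l=l_n$. Its distance to the limit is at most $\Delta_{l_n}$, which tends to zero a.s. because $l_n\to\infty$. □

## Appendix A

**Theorem A1** (Hoeffding's strong law; [3, Section 4.1]). *If $(Y_i)$ is i.i.d. with law $P$ and $g\in L_1(P^k)$, then $U_ng\to P^kg$ a.s.*

**Theorem A2** (Bonami [27]; see [28, Theorem 9.21]). *If $R$ is a real polynomial of degree at most $m$ in independent Rademacher variables, then $\|R\|_p\le(p-1)^{m/2}\|R\|_2$ for $p\ge2$.*

**Theorem A3** (Hájek [29]; see [30, Section 3.6]). *Let $(w_{ni})_{i\le n}$ be exchangeable with $\sum_iw_{ni}=0$. Suppose that $\sum_iw_{ni}^2\to1$ and $\max_i|w_{ni}|\to0$ in probability. Let $a_{ni}$ be uniformly bounded numbers with $n^{-1}\sum_i(a_{ni}-\bar a_n)^2\to\sigma^2$. Then $\sum_iw_{ni}a_{ni}$ converges in law to $N(0,\sigma^2)$.*

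**Theorem A4** (Glivenko–Cantelli; [30, Theorem 2.4.3]). *Let $\mathscr G$ be a permissible class with a $P$-integrable envelope $G$. Suppose that $\sup_QN(\varepsilon\,QG,\mathscr G,L_1(Q))<\infty$ for every $\varepsilon>0$, the supremum being over finitely supported probability measures. Then the empirical measure $P_r$ of $r$ independent draws from $P$ satisfies $\|P_r-P\|_{\mathscr G}\to0$ in outer mean.*

## References

1. Hoeffding, W. A class of statistics with asymptotically normal distribution. *Ann. Math. Stat.* **1948**, *19*, 293–325.
2. Arcones, M.A.; Giné, E. Limit theorems for *U*-processes. *Ann. Probab.* **1993**, *21*, 1494–1542.
3. de la Peña, V.H.; Giné, E. *Decoupling: From Dependence to Independence*; Springer: New York, NY, USA, 1999.
4. Efron, B. Bootstrap methods: Another look at the jackknife. *Ann. Statist.* **1979**, *7*, 1–26.
5. Rubin, D.B. The Bayesian bootstrap. *Ann. Statist.* **1981**, *9*, 130–134.
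6. Mason, D.M.; Newton, M.A. A rank statistics approach to the consistency of a general bootstrap. *Ann. Statist.* **1992**, *20*, 1611–1624.
7. Præstgaard, J.; Wellner, J.A. Exchangeably weighted bootstraps of the general empirical process. *Ann. Probab.* **1993**, *21*, 2053–2086.
8. Hušková, M.; Janssen, P. Consistency of the generalized bootstrap for degenerate *U*-statistics. *Ann. Statist.* **1993**, *21*, 1811–1823.
9. Arcones, M.A.; Giné, E. *U*-processes indexed by Vapnik–Červonenkis classes of functions with applications to asymptotics and bootstrap of *U*-statistics with estimated parameters. *Stochastic Process. Appl.* **1994**, *52*, 17–38.
10. Han, Q. Multiplier *U*-processes: Sharp bounds and applications. *Bernoulli* **2022**, *28*, 87–124; arXiv:2102.05764.
11. Radulović, D. Renewal type bootstrap for Markov chains. *Test* **2004**, *13*, 147–192.
12. Bertail, P.; Clémençon, S. Regenerative block bootstrap for Markov chains. *Bernoulli* **2006**, *12*, 689–712.
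13. Ciołek, G. Bootstrap uniform central limit theorems for Harris recurrent Markov chains. arXiv:1601.01470, 2016.
14. Soukarieh, I.; Bouzebda, S. Exchangeably weighted bootstraps of general Markov *U*-process. *Mathematics* **2022**, *10*, 3745.
15. Dümbgen, L. Symmetrization and decoupling of combinatorial random elements. *Statist. Probab. Lett.* **1998**, *39*, 355–361.
16. Kim, I.; Balakrishnan, S.; Wasserman, L. Minimax optimality of permutation tests. *Ann. Statist.* **2022**, *50*, 225–251.
17. Hodara, P.; Reynaud-Bouret, P. Exponential inequality for chaos based on sampling without replacement. arXiv:1808.09184, 2018.
18. Madow, W.G. On the theory of systematic sampling, II. *Ann. Math. Stat.* **1949**, *20*, 333–354.
19. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **1963**, *58*, 13–30.
20. Han, F. An introduction to permutation processes (version 0.5). arXiv:2407.09664, 2024.
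21. Maillard, G.; Saumard, A. Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415, 2026.
22. Bertail, P.; Portier, F. Rademacher complexity for Markov chains: Applications to kernel smoothing and Metropolis–Hastings. arXiv:1806.02107, 2018.
23. Bertail, P.; Clémençon, S. A renewal approach to Markovian *U*-statistics. *Math. Methods Statist.* **2011**, *20*, 79–105.
24. Fort, G.; Moulines, E.; Priouret, P.; Vandekerkhove, P. A simple variance inequality for *U*-statistics of a Markov chain with applications. arXiv:1107.2576, 2011.
25. Meyn, S.; Tweedie, R.L. *Markov Chains and Stochastic Stability*, 2nd ed.; Cambridge University Press: Cambridge, UK, 2009.
26. Pollard, D. *Convergence of Stochastic Processes*; Springer: New York, NY, USA, 1984.
27. Bonami, A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **1970**, *20*, 335–402.
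28. O'Donnell, R. *Analysis of Boolean Functions*; Cambridge University Press: Cambridge, UK, 2014.
29. Hájek, J. Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Stat.* **1961**, *32*, 506–523.
30. van der Vaart, A.W.; Wellner, J.A. *Weak Convergence and Empirical Processes*; Springer: New York, NY, USA, 1996.
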